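# Relational Data on Branching Skeletons Determine Their Coarsest Causal Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The RCD algorithm uses relational structure to orient dependencies among given attributes. However, many databases hold only an unstructured record for each entity, and independent observational samples do not, in general, identify the causal variables behind such records. We show that relational structure can identify variables too. We assume an acyclic model on a fixed skeleton, positive and continuous mechanisms that treat related entities symmetrically, and an unknown invertible encoding of each entity's attributes. The skeleton must be *branching*: each local type of entity occurs somewhere in a tree-like neighborhood with at least three branches along each of its relational paths. The observational distribution then determines a unique coarsest sequence of causal variables, together with their order and mechanisms. This requires no interventions, faithfulness, sparsity, or functional form. For finite records, we present an algorithm that is sound and complete given exact probabilities. Under a generic faithfulness condition, we give graphical criteria for recovering individual attributes. For compact model classes and bounded-degree skeletons with many such neighborhoods, we prove that the mechanisms can be learned from one database.

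## 1 INTRODUCTION

Relational data carry causal information that independent samples lack. Maier et al. (2013a) showed this with *relational bivariate orientation* (RBO), the central rule of their relational causal discovery (RCD) algorithm. RBO orients a single dependency, with no assumption on functional form, by comparing two entities that share a neighbor. Later work revised the underlying theory (Lee and Honavar, 2015, 2016) and extended it to cycles and latent confounders (Ahsan et al., 2023; Negro et al., 2025). However, all of these methods must be told what the variables are.

Often nobody knows. An actor may be described by a biography and a movie by its reviews, and even a numeric column may blend a cause with an effect. Finding causal variables in such records is the problem of causal representation learning (Schölkopf et al., 2021). It has no general solution for independent observational samples (Hyvärinen and Pajunen, 1999; Locatello et al., 2019). The principal positive results rely on interventions, multiple environments, a known temporal order, or restricted mechanisms.

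We show that the symmetry behind RBO can take the place of these resources. Throughout, the skeleton is given, attributes belong to entities, and each record is an unknown invertible encoding of its entity's attributes. The model is acyclic, and its mechanisms are positive, continuous, and symmetric within each terminal set. The hop threshold and the dependencies within an entity are arbitrary. We prove the following.

1. On a branching skeleton, the distribution of the records determines the effect of setting any entities' records. It also determines a coarsest sequence of causal variables, which every compatible model refines and which is itself a compatible model (Theorems 1 and 2). There are no exceptional parameter values.
2. Every schema whose cardinalities are all MANY has branching skeletons. If some cardinality is ONE, the conclusion fails on every skeleton that instantiates that relationship (Theorem 3).
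3. For finite records on a branching skeleton, the *relational variable discovery* (RVD) algorithm computes these variables and their mechanisms from exact probabilities (Theorem 4).
4. With a generic faithfulness condition added, the original attributes are recovered up to an explicit graphical ambiguity. For real attributes with no dependencies within an entity, full recovery is guaranteed exactly when no two attributes of a class have the same parents and children (Theorem 5).
5. Over a compact class of models of bounded depth, maximum likelihood recovers the mechanisms from one bounded-degree database with linearly many branching neighborhoods (Theorem 6).

## 2 EXAMPLE

Consider actors and movies with three binary attributes. The *Popularity* of a cast affects the *Success* of its movie, and the success of an actor's movies affects her *Wealth*. The analyst sees none of these attributes. Each actor's record is one of four arbitrary symbols, and each movie's record is one of two. RBO cannot be applied to whole records, because influence between them runs in both directions.

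The records can still be taken apart. Choose two actor symbols, and compute the odds that an actor has the first rather than the second, given all other records. If the symbols differ only in wealth, these odds are a symmetric function of her movies' records. They do not depend on which of the two symbols a co-star has. If the symbols differ in popularity, conditioning on a shared movie couples the two actors.

Merging symbols that pass this test removes wealth and leaves popularity. In the merged data, success affects nothing, so the two movie symbols merge next. Popularity merges last. Read backward, the merges give the variables in causal order. Wealth is recovered only relative to popularity, since relabeling it among the popular actors gives another valid model.

The difficulty is to prove that a cause can never pass such a test by accident. With longer relational paths, many mechanisms involve the same two entities, and their contributions can cancel. Section 4 shows that on a branching skeleton they cannot all cancel.

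## 3 BACKGROUND

### 3.1 RELATIONAL DATA AND BRANCHING SKELETONS

We use the schemas and skeletons of Maier et al. (2013b). A *schema* lists entity classes and relationship classes. Each relationship class joins two or more distinct entity classes, each with cardinality ONE or MANY. A *skeleton* $\sigma$ is a finite graph in which every relationship instance is adjacent to one entity from each participating class. If $card(R,F)$ is ONE, each entity of class $F$ is adjacent to at most one instance of $R$. Distances are counted in hops of this graph. We assume that every entity class occurs in $\sigma$.

A *relational path* $P$ is an alternating sequence of entity and relationship classes, such as [MOVIE, STARS-IN, ACTOR]. We fix a hop threshold $h\ge 2$ and consider paths between entity classes with 2 to $h$ hops. The *terminal set* $P|_v$ contains the entities reached from $v$ along $P$. We use only the following facts, which hold under both bridge burning semantics (Maier et al., 2013b) and path semantics (Lee and Honavar, 2016):

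- Each member of $P|_v$ ends a simple path from $v$ with class sequence $P$. The converse holds if the items within $h$ hops of $v$ induce a tree.
- $P|_v$ depends only on the skeleton within $h$ hops of $v$.

The *profile* $\tau(v)$ of an entity is its class together with the sizes of its terminal sets. A function $f_\tau$ for profile $\tau$ has one *own slot* and, for each $P$, one *$P$-slot* per member of the terminal set. The own slot has *length* 0, and a $P$-slot has length equal to the number of hops in $P$. The values in all slots other than the own slot form the *context*. The function is *symmetric* if it is unchanged by permuting the $P$-slots, for each $P$. We write $f_v$ for $f_{\tau(v)}$ evaluated at the records of $v$ and its terminal sets.

**Definition 1 (Branching Skeleton)** A set $\mathcal T$ of profiles is a *core* of $\sigma$ if every $\tau\in\mathcal T$ has a *witness*. This is an entity $v$ of profile $\tau$ such that:

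1. the items within $2h$ hops of $v$ induce a tree;
2. every nonempty $P|_v$ meets at least three *branches*, that is, components of this tree with $v$ removed; and
3. every entity in the tree has its profile in $\mathcal T$.

The skeleton is *branching* if the set of all its profiles is a core.

Only one witness per profile is required. The skeleton may contain short cycles elsewhere.

### 3.2 MODELS WITH UNKNOWN VARIABLES

An entity $v$ of class $E$ has a *record* $s_v$ in a Polish space $S_E$, which carries a $\sigma$-finite measure $\lambda_E$ of full support. Examples are a finite set with counting measure and a manifold with its volume measure.

A *kernel family* $q$ gives, for each profile, a positive, continuous, symmetric function $q_\tau(s\,\|\,c)$ that is a probability density in $s$ for every context $c$. It describes an entity's record when the records in its terminal sets are *set* to $c$. This usually differs from the conditional distribution given $c$, because those records may themselves depend on $s$.

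A *feature* $g$ consists of a Borel map from each $S_E$ to a Polish space. We write $g\preceq g'$, and call $g$ *coarser*, if $g'(s)=g'(s')$ implies $g(s)=g(s')$. Features with the same fibers are regarded as equal. A feature $g$ *suffices for* $g'$ if the distribution of $g'(s)$ under each $q_\tau(\cdot\,\|\,c)$ depends on the records in $c$ only through $g$.

**Definition 2 (Record Model)** A *staging* of depth $T$ is a sequence of features $\pi_0\preceq\dots\preceq\pi_T$ such that $\pi_0$ is constant on each class, $\pi_T$ is injective, and $\pi_{k-1}$ suffices for $\pi_k$. A *record model* is a kernel family that has a staging. Its distribution $\mathbb P_q$ has density $\prod_v q_v$.

Setting the records of some entities deletes their factors from this product.

The main examples are *attribute models*. These are acyclic relational causal models over entity attributes, observed through an unknown encoding. Each attribute $Y$ has a Polish domain with at least two points and a $\sigma$-finite reference measure of full support. For each profile, it has a positive, continuous mechanism $K_Y$. The mechanism depends on the parents of $Y$ in the same entity and, symmetrically, on the tuples of parent values in each terminal set. The encoding is a homeomorphism from the product of a class's domains onto $S_E$, under which the product measure has a positive continuous density $J$. Any bijection of finite sets or diffeomorphism of manifolds qualifies.

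An attribute model is a record model with $q=J\prod_Y K_Y$. To obtain a staging, order the attribute classes causally and let $\pi_k$ reveal the first $k$. Record models also allow unrecorded attributes whose children all lie in their own entity. These can be integrated out of $q$, provided that it remains continuous.

We use two standard facts. First, a Borel function on a Polish space that is constant on the fibers of a feature $g$ is measurable with respect to $g$ (Blackwell, 1956). Second, a measurable family of probability measures, dominated by one probability measure on a countably generated space, has jointly measurable densities (Dellacherie and Meyer, 1982, V.58).

**Lemma 1** *For a record model with staging $\pi$, $\mathbb P_q$ is a probability distribution. Given $\pi_{k-1}$ of all records, the values $\pi_k(s_v)$ are independent. The distribution of each depends only on $\tau(v)$ and on $\pi_{k-1}$ at $v$ and its terminal sets.*

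**Proof.** Replace each $\lambda_E$ by an equivalent probability measure, and let $\lambda$ be their product over entities. Let $q^k_\tau(\cdot\,\|\,c)$ be the density of the kernel on the $\sigma$-algebra generated by $\pi_k$. By the two facts above, it can be chosen measurable in $\pi_k(s)$ and $\pi_{k-1}(c)$. Put $q^0=1$.

Let $\mathcal F_k$ be generated by $\pi_k$ of all records. Under $\lambda$, the records are independent given $\mathcal F_{k-1}$, and $q^k_v$ involves the other records only through $\mathcal F_{k-1}$. Hence
$$\mathbb E_\lambda\Big[\prod_v q_v^k\;\Big|\;\mathcal F_{k-1}\Big]=\prod_v q_v^{k-1}.$$
By downward induction, $\mathbb P_q$ has density $\prod_v q^k_v$ on $\mathcal F_k$. Taking $k=0$ gives total mass one. The conditional density of stage $k$ is $\prod_v q_v^k/q_v^{k-1}$, which has the stated form. ∎

## 4 VARIABLE IDENTIFICATION

We first define causal variables in terms of $q$. We then prove that the data determine these variables and that no compatible model is coarser.

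### 4.1 CANONICAL VARIABLES

Let $g$ be a feature and $P$ a path ending in class $E$. Call $t,t'\in S_E$ equivalent if replacing $t$ by $t'$ in a $P$-slot never changes the distribution of $g(s)$ under any $q_\tau(\cdot\,\|\,c)$. The *direct cause* $\partial_P g$ is the feature whose fibers on $S_E$ are these equivalence classes. It is constant on the other entity classes.

Such a feature exists. The probabilities $q_\tau(g^{-1}(B)\,\|\,t,c)$ are continuous in $(t,c)$ by Scheffé's lemma. It is enough to list them for $B$ in a countable generating algebra and $c$ in a countable dense set.

Let $\partial g=(\partial_Pg)_P$. Changing one slot at a time shows that
$$g'\text{ suffices for }g\iff \partial g\preceq g'. \tag{1}$$
Also, $g\preceq g'$ implies $\partial g\preceq\partial g'$.

**Definition 3 (Canonical Variables)** Let $\mu_0$ be the whole record, and let $\mu_{k+1}=\partial\mu_k$.

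Thus $\mu_1$ is the part of a record that affects other entities, $\mu_2$ is the part that affects their $\mu_1$, and so on. In Section 2, $\mu_1$ consists of popularity and success, and $\mu_2$ is popularity alone.

### 4.2 EXCLUDING CANCELLATION

The joint distribution reveals only the sum $\sum_v\log q_v$. The next lemma passes from an invariance of such a sum to an invariance of every term.

A *difference* in slot $i$ subtracts the values that a function takes at two fixed records in that slot. Fix a class $E$ and records $t,t'\in S_E$. For a slot $i$ of class $E$, let $D_i$ be the difference between $t$ and $t'$. For an entity $u$ of class $E$, define $D_u$ in the same way on functions of all records.

**Lemma 2** *Let $\mathcal T$ be a core, with one witness chosen for each of its profiles. Let $\rho_\tau$ be symmetric real functions, one for each profile of $\sigma$. Suppose that:*

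*(a) $D_u\sum_w\rho_w\equiv0$ for every entity $u$ of class $E$ within $h$ hops of a chosen witness.*

*(b) For $\tau\in\mathcal T$ and distinct $P$-slots $i,j$ of class $E$, if $D_iD_j\rho_\tau\equiv0$, then $D_i\rho_\tau=0$ wherever slot $j$ holds $t$.*

*Then $D_i\rho_\tau\equiv0$ for every $\tau\in\mathcal T$ and every slot $i$ of class $E$.*

**Proof.** Let $v$ be a chosen witness, and let $d$ denote distance in its tree. Suppose that $u$ is within $h$ hops of $v$ and fills a slot of $w$. Any simple path of at most $h$ hops from $w$ to $u$ lies in the tree. Therefore $\tau(w)\in\mathcal T$, and $u$ fills exactly one slot of $w$, which has length $d(w,u)$. In particular, distinct entities fill the slots of $v$, so those slots can be varied freely.

*Claim 1:* $D_i\nabla_j\nabla_k\rho_\tau\equiv0$ for all $\tau\in\mathcal T$, all distinct slots $i,j,k$ with $i$ of class $E$, and all differences $\nabla_j,\nabla_k$.

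*Proof.* Otherwise, take a counterexample whose three slots have the greatest total length. Let $v$ be the witness of $\tau$. By symmetry and Definition 1, we may assume that the slots are filled by entities $u_1,u_2,u_3$, no two of which lie in the same branch. One of them may be $v$, which lies in no branch.

By (a), $\sum_wD_{u_1}\nabla_{u_2}\nabla_{u_3}\rho_w\equiv0$. The term of $w$ vanishes unless all three entities fill slots of $w$. Consider such a $w\ne v$. Its branch contains at most one of the three, and the paths from $w$ to the other two pass through $v$. Hence
$$\sum_{a=1}^3 d(w,u_a)\;\ge\;\sum_{a=1}^3d(v,u_a)+d(v,w).$$
By maximality, the term of $w$ vanishes. So the term of $v$ vanishes identically, a contradiction. □

*Claim 2:* $D_i\rho_\tau\equiv0$ for all $\tau\in\mathcal T$ and all context slots $i$ of class $E$.

*Proof.* Otherwise, take a counterexample in which $i$ has the greatest length $\ell$. Say that $i$ is a $P$-slot, and let $j,k$ be two more $P$-slots. At the witness $v$ of $\tau$, fill $i$ and $j$ with entities $u_1,u_2$ from different branches.

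Every $w\ne v$ in the tree is more than $\ell$ hops from one of these entities, so $D_{u_1}D_{u_2}\rho_w\equiv0$ by maximality. Condition (a) now gives $D_iD_j\rho_\tau\equiv0$.

Fix all slots other than $i,j,k$. Let $G(x,y)$ be the value of $D_i\rho_\tau$ when $j$ holds $x$ and $k$ holds $y$. By (b), $G(t,y)=0$ for all $y$. By symmetry, $G(x,t)=0$ for all $x$. Claim 1 gives
$$G(x,y)=G(x,t)+G(t,y)-G(t,t)=0,$$
a contradiction. □

Finally, let $v$ be a chosen witness of class $E$. By Claim 2, $D_v\rho_w\equiv0$ for all $w\ne v$. Condition (a) then gives $D_v\rho_v\equiv0$, which covers the own slot. ∎

### 4.3 PROOF OF SOUNDNESS

A causal conclusion is *sound* if it holds in every model with the observed distribution. Here the competing models may have different variables, encodings, and depths.

**Theorem 1** *Let $\mathcal T$ be a core of $\sigma$, with one witness chosen for each of its profiles. Suppose that record models $q$ and $q'$ give the same distribution to the records within $3h$ hops of each chosen witness. Then $q_\tau=q'_\tau$ for all $\tau\in\mathcal T$.*

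*In particular, on a branching skeleton, $\mathbb P_q$ determines $q$, the direct causes of every feature, and the canonical variables.*

**Proof.** Put $\rho_\tau=\log(q'_\tau/q_\tau)$. We first verify condition (a) of Lemma 2 for all $t,t'$.

Let $u$ be within $h$ hops of a chosen witness $v$, and let $W$ be the set of entities in which $u$ fills a slot. All arguments of the factors $q_w$ with $w\in W$ lie within $3h$ hops of $v$. The marginal density of those records is therefore $\prod_{w\in W}q_w$ times a positive function that does not involve $s_u$. The same holds for $q'$. So $\sum_{w\in W}\rho_w$ agrees almost everywhere with a function that does not involve $s_u$. By continuity and full support, it does not depend on $s_u$ at any point. This is (a).

Let $\pi_0,\dots,\pi_T$ be a staging of $q$. We prove by downward induction on $k$ that each $\rho_\tau$ with $\tau\in\mathcal T$ depends on every slot only through $\pi_k$. This is immediate for $k=T$.

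Assume it for $k\ge1$, and take $t,t'$ with $\pi_{k-1}(t)=\pi_{k-1}(t')$. To verify (b), suppose that $D_iD_j\rho_\tau\equiv0$, and fix the other context slots. Let $a(s)$, $b(s)$, and $m(s)$ be the values of $e^{\rho_\tau}$ when $(i,j)$ holds $(t,t)$, $(t',t')$, and $(t,t')$, respectively. By symmetry, $(t',t)$ also gives $m(s)$. Thus $m=\sqrt{ab}$.

By the induction hypothesis, $a$, $b$, and $m$ are measurable with respect to $\pi_k$. Since $\pi_{k-1}$ suffices for $\pi_k$, the kernel $q_\tau$ gives $\pi_k(s)$ the same distribution in all three contexts. Let $\nu$ be the measure that $q_\tau$ defines in the first context. Because $q'_\tau$ integrates to one in each context,
$$\int a\,d\nu=\int b\,d\nu=\int m\,d\nu=1 .$$
Consequently,
$$\int\big(\sqrt a-\sqrt b\big)^2d\nu=1+1-2=0. \tag{2}$$
The measure $\nu$ has full support and the functions are continuous, so $a=b=m$ everywhere. This is (b).

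Lemma 2 shows that replacing $t$ by $t'$ in any slot leaves each $\rho_\tau$ with $\tau\in\mathcal T$ unchanged. This completes the induction. For $k=0$, each such $\rho_\tau$ is constant, and normalization makes the constant zero. ∎

The proof uses a staging of only one model, so the rival need not be acyclic. The theorem is also local: it identifies the kernels of a core whatever the rest of the skeleton looks like.

### 4.4 PROOF OF COMPLETENESS

The canonical variables are *complete* if they contain every distinction among records that all compatible models must make at the corresponding stage.

**Theorem 2** *Let $\sigma$ be branching, and let $\mathbb P$ be the distribution of a record model. There is a least $T^*$ for which $\mu_{T^*}$ is constant, and the following hold.*

1. *Every staging $\pi_0,\dots,\pi_T$ of every record model with distribution $\mathbb P$ has $T\ge T^*$ and $\mu_k\preceq\pi_{T-k}$ for all $k\le T$.*
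2. *The sequence $\mu_{T^*},\dots,\mu_0$ is itself such a staging.*

*Hence, for $k\le T^*$, a feature is coarser than $\pi_{T-k}$ in all such stagings if and only if it is coarser than $\mu_k$.*

**Proof.** By Theorem 1, all these models have the same kernel family, and so the same operator $\partial$. We have $\mu_0\preceq\pi_T$. If $\mu_k\preceq\pi_{T-k}$ with $k<T$, then monotonicity and (1) give
$$\mu_{k+1}=\partial\mu_k\preceq\partial\pi_{T-k}\preceq\pi_{T-k-1}.$$
So $\mu_T$ is constant, which proves that $T^*$ exists and gives part 1.

Since $\mu_1\preceq\mu_0$, monotonicity gives $\mu_{k+1}\preceq\mu_k$ for all $k$. By (1), $\mu_{k+1}$ suffices for $\mu_k$. This proves part 2. The last statement follows from the two parts. ∎

By Lemma 1, the canonical staging generates the data one variable at a time. Its mechanisms are functions of $q$, so they are identified as well.

### 4.5 THE ROLE OF CARDINALITIES

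**Theorem 3** *If every cardinality of a schema is MANY, then for every $h$ it has a branching skeleton that instantiates every relationship. If $card(R,F)$ is ONE, then there are two finite attribute models that have the same distribution on every skeleton, but different kernels and canonical variables on every skeleton that instantiates $R$.*

**Proof.** For the first statement, form the graph with one entity of each class and three instances of each relationship. Every finite graph has finite covers of arbitrarily large girth, because free groups are residually finite. A cover of girth greater than $4h+1$ is a skeleton in which every entity is a witness.

For the second, let $E$ be another participant of $R$. Give $E$ binary attributes $W,Z$, give $F$ a binary attribute $Y$, and give the other classes no attributes. The path $[E,R,F]$ divides the entities into disjoint stars centered in $E$.

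Let $W$ be uniform. Let each leaf's $Y$ equal its center's $W$ with probability $3/4$, and call this mechanism $\kappa$. An entity of class $F$ with no center has uniform $Y$. Draw $Z$ from the posterior distribution of $W$ given the leaves. The distribution on a star is
$$\frac12\cdot\frac{\prod_i\kappa(y_i\mid w)\,\prod_i\kappa(y_i\mid z)}{\sum_{x}\prod_i\kappa(y_i\mid x)},$$
which is symmetric in $w$ and $z$. Exchanging the roles of the two attributes therefore gives a second model with the same distribution. On class $E$, $\mu_1$ is $W$ in the first model and $Z$ in the second. ∎

## 5 THE RVD ALGORITHM

For finite record spaces, the canonical variables can be found without searching over encodings. RVD applies one constraint repeatedly. It is an analog of RBO for a pair of values.

**Definition 4 (Inert Pair)** Let $p$ be a positive distribution of the records. Distinct values $t,t'\in S_E$ are *inert* if there are symmetric functions $\omega_\tau$ of the context such that:

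1. for every entity $u$ of class $E$, the odds of $s_u=t$ against $s_u=t'$, given all other records, equal $\omega_{\tau(u)}$ at the context of $u$; and
2. replacing $t$ by $t'$ in any context slot leaves each $\omega_\tau$ unchanged.

**Lemma 3** *Let $\sigma$ be branching, and let $p=\mathbb P_q$ for a finite record model $q$. Then $t,t'$ are inert if and only if $\mu_1(t)=\mu_1(t')$. In that case, $\omega_\tau(c)=q_\tau(t\,\|\,c)/q_\tau(t'\,\|\,c)$.*

**Proof.** If $\mu_1(t)=\mu_1(t')$, then changing $s_u$ from $t$ to $t'$ changes only the factor $q_u$. The stated ratio therefore satisfies both conditions. It is the only solution, since every context occurs at a witness.

Conversely, suppose that the pair is inert. Put
$$\rho_\tau(s;c)=\log q_\tau(s\,\|\,c)-\mathbf 1[s=t]\log\omega_\tau(c),$$
where the second term is present only for profiles of class $E$. The two conditions of Definition 4 give (a) of Lemma 2.

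In context slots, $D_i\rho_\tau=D_i\log q_\tau$. If $D_iD_j\rho_\tau\equiv0$, then the kernel at $(t,t')$ is the geometric mean of the kernels at $(t,t)$ and $(t',t')$. All three sum to one, so the computation in (2) shows that they are equal. This gives (b). By Lemma 2, no kernel distinguishes $t$ from $t'$ in a context slot. ∎

**ALGORITHM 1:** RVD($\sigma,h,\mathbb P$)

1. Set $k\leftarrow0$, $p\leftarrow\mathbb P$, and $g_0\leftarrow$ the whole record.
2. **While** $g_k$ is not constant on every class:
   - Test every pair of values of $g_k$ within a class for inertness in $p$.
   - Merge the inert pairs into blocks, and let $g_{k+1}$ return a record's block.
   - Normalize the odds $\omega$ within each block to obtain a mechanism $K_k$.
   - Replace $p$ by the joint distribution of the blocks, and set $k\leftarrow k+1$.
3. **Return** $g_0,\dots,g_k$ and $\prod_{j<k}K_j$.

**Theorem 4** *Let $\sigma$ be branching, and let $q$ be a record model with $L=\sum_E|S_E|$ finite. Given the exact distribution $\mathbb P_q$, RVD returns $\mu_0,\dots,\mu_{T^*}$ and $q$, using at most $L^3$ inertness tests.*

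**Proof.** Let $q^{(k)}$ be the distribution of $\mu_k(s)$ under $q$. It depends on the context only through $\mu_{k+1}$. It is a record model on the values of $\mu_k$, and its first canonical variable is $\mu_{k+1}$.

Suppose that round $k$ begins with $g_k=\mu_k$ and $p=\mathbb P_{q^{(k)}}$, as round 0 does. Lemma 3 gives $g_{k+1}=\mu_{k+1}$ and $q^{(k)}=q^{(k+1)}K_k$. Each factor of $p$ involves other entities only through their blocks, so summing within blocks gives $\mathbb P_{q^{(k+1)}}$. This maintains the invariant.

The loop ends at $k=T^*$, where $q^{(k)}=1$. Every round merges at least two values, since otherwise the sequence $\mu_k$ would never become constant. There are thus at most $L$ rounds, each with at most $L^2$ tests. ∎

By Theorems 1 and 2, the output is sound and complete.

## 6 RECOVERING INDIVIDUAL ATTRIBUTES

A canonical variable may bundle several attributes. We now separate them, at the price of a faithfulness condition. In this section, $\sigma$ is branching, and dependencies use only paths that have a nonempty terminal set in $\sigma$.

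### 6.1 INTERACTION FAITHFULNESS

In an attribute model, let $fam(Y)$ consist of $Y$ and its parents in the same entity, and let $pa_P(Y)$ be its parents along $P$. Write $X\Rightarrow_PZ$ if $X\in pa_P(Y)$ and $Z\in fam(Y)$ for some $Y$. If there are no dependencies within entities, this simply says that $X$ is a parent of $Z$ along $P$.

The *signature* $N(X)$ contains $(\text{out},P,Z)$ whenever $X\Rightarrow_PZ$, and $(\text{in},P,W)$ whenever $W\Rightarrow_PX$. Distinct attributes of one class with equal signatures are *twins*, and a *twin class* is a maximal set of attributes of one class with a common signature. Let $up(X)$ be the set of attributes $W$ in the class of $X$ with $N(W)\supseteq N(X)$. We regard a set of attributes as a feature of the record.

For pairs of records $e=(t,t')$ and $f=(s,s')$, write $e\Rightarrow_Pf$ if the cross ratio
$$\frac{q_\tau(s\,\|\,t,c)\;q_\tau(s'\,\|\,t',c)}{q_\tau(s\,\|\,t',c)\;q_\tau(s'\,\|\,t,c)}$$
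differs from one for some $\tau$ and $c$. Here $t$ or $t'$ fills a $P$-slot, and $c$ is the rest of the context.

Let $\delta(e)$ be the set of attributes on which the two records of $e$ differ. The cross ratio of $J$ is one. So is that of $K_Y$, unless $\delta(e)$ meets $pa_P(Y)$ and $\delta(f)$ meets $fam(Y)$. Hence $e\Rightarrow_Pf$ implies that $X\Rightarrow_PZ$ for some $X\in\delta(e)$ and $Z\in\delta(f)$. The model is *interaction faithful* if the converse also holds.

**Proposition 1** *Fix the dependencies and encodings. With finite domains, almost every choice of mechanisms is interaction faithful. With domains $[0,1]$, the interaction-faithful choices contain a dense $G_\delta$ subset of the positive $C^1$ mechanisms.*

**Proof.** Fix $Y$, $P$, and a profile with $P$-slots. Consider quadruples $(s,s',t,t')$ in which $s,s'$ differ on $fam(Y)$ and $t,t'$ differ on $pa_P(Y)$.

With finite domains, fix $c$. Equality of the cross ratio to one is a polynomial equation in the parameters. It fails if all mechanisms are uniform except that $K_Y$, in the context $(t,c)$, takes different values at $s$ and $s'$. Its solutions therefore form a null set, and there are finitely many quadruples.

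With domains $[0,1]$, the mechanisms form an open subset of a closed affine subspace of a Banach space. Let $Q$ be the compact set of quadruples in which both differences have size at least $\varepsilon$. Call a model *good* if every point of $Q$ has a context with cross ratio different from one. By compactness, the good models form an open set. By Baire's theorem, applied over $Y$, $P$, and $\varepsilon=1,\frac12,\frac13,\dots$, it remains to show that they are dense.

Let $m$ exceed the number of coordinates in a quadruple. For a point of $Q$, choose $c_1,\dots,c_m$ so that the contexts $(t,c_j)$ and $(t',c_j)$ give $2m$ distinct multisets of $pa_P(Y)$-values. Choose a smooth function $b$ of $fam(Y)$ that integrates to zero in $Y$, equals one at $s$, and equals zero at $s'$. Choose symmetric polynomials $b_j$ that equal one at the multiset of $(t,c_j)$ and zero at the other $2m-1$. Add $\sum_j\theta_j\,b\,b_j$ to $K_Y$. At $\theta=0$, the derivative in $\theta$ of the $m$ log cross ratios is diagonal and invertible.

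This derivative stays invertible at nearby quadruples and under small perturbations. By compactness, finitely many such perturbations, with joint parameter $\theta\in\mathbb R^r$, serve all of $Q$ for small $\theta$. The pairs of a quadruple and a parameter at which all cross ratios equal one then lie in finitely many $C^1$ manifolds of dimension less than $r$. Their projection to $\mathbb R^r$ is null, so almost every small $\theta$ gives a good model. ∎

### 6.2 A GRAPHICAL CRITERION

**Theorem 5** *Let $\sigma$ be branching, and let $\mathcal M$ and $\mathcal M'$ be interaction-faithful attribute models with the same distribution of records.*

1. *There is a bijection between their twin classes that preserves inclusion of signatures within each entity class and the relations $\Rightarrow_P$. If $X$ and $X'$ correspond, then $up(X)$ and $up(X')$ are the same feature.*
2. *Suppose that, in both models, all domains are intervals with Lebesgue measure and there are no dependencies within entities. If $\mathcal M$ has no twins, then the attributes correspond one to one, each $X'$ is a strictly monotone function of $X$ alone, and the dependencies coincide.*

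*Conversely, every structure with twins and no dependencies within entities has two real-valued, interaction-faithful models with the same distribution whose attributes do not correspond in this way.*

**Proof.** By Theorem 1, the models share $q$, and hence the relations $\Rightarrow_P$ on pairs of records.

(1) We reconstruct everything from these relations. Let $N(e)=\bigcup_{X\in\delta(e)}N(X)$. For pairs $e,e'$ of one class, write $e\sqsubseteq e'$ if every relation $e\Rightarrow_Pf$ or $f\Rightarrow_Pe$ remains true when $e'$ replaces $e$. Then $e\sqsubseteq e'$ if and only if $N(e)\subseteq N(e')$. The "if" direction follows from faithfulness. For "only if," let $f$ range over pairs that differ in a single attribute.

Write $s\approx_es'$ if a finite chain of records joins $s$ to $s'$ and no consecutive pair $f$ in it satisfies $e\sqsubseteq f$. A step that changes an attribute $W$ with $N(W)\supseteq N(e)$ is forbidden. Every other attribute can be changed in a step of its own. So $\approx_e$ is agreement on $\{W:N(W)\supseteq N(e)\}$.

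The intersection of the relations $\approx_f$, over all $f$ strictly above $e$, is therefore agreement on $\{W:N(W)\supsetneq N(e)\}$. Call $e$ *primitive* if this intersection differs from $\approx_e$. That happens exactly when $N(e)=N(X)$ for some attribute $X$.

In either model, then, the twin classes correspond to the classes of primitive pairs under mutual $\sqsubseteq$. If $e$ represents $X$, then $\approx_e$ gives the fibers of $up(X)$. If $f$ represents $Z$, then $X\Rightarrow_PZ$ if and only if $e\Rightarrow_Pf$. This proves part 1.

(2) The bijection between the values of $up(X)$ and those of $up(X')$ is a homeomorphism, as one sees by fixing the remaining attributes. Invariance of dimension gives $|up(X)|=|up(X')|$. By downward induction on signatures, corresponding twin classes have equal sizes. So $\mathcal M'$ has no twins.

Let $W=up(X)\setminus\{X\}$. By the proof of part 1, this is the same feature as $up(X')\setminus\{X'\}$. Thus $X'=\phi(X,W)$, where $\phi$ is continuous and each $\phi(\cdot,w)$ is a bijection of intervals. These bijections are monotone. They share one direction because the domain of $W$ is connected.

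Fix a profile and a context. Under $q_\tau(\cdot\,\|\,c)$, both $X$ and $X'$ are independent of $W$. For almost every $w$, the map $\phi(\cdot,w)$ therefore carries the distribution of $X$ to that of $X'$. Both have positive densities, so only one monotone bijection of the given direction does this. By continuity, $\phi$ does not depend on $w$. The dependencies are the relations $\Rightarrow_P$, which coincide by part 1.

For the converse, choose distinct constants $a_Y>0$. Let each $Y$ be Gaussian with variance one and mean
$$m_Y=\sum_{P:\,pa_P(Y)\ne\emptyset}\ \sum_{i<j}\exp\big(-a_Y\|x_i-x_j\|^2\big),$$
where $x_i$ is the vector of $pa_P(Y)$-values in the $i$th $P$-slot. The log cross ratio is
$$\sum_Y(y-y')\big(m_Y(t,c)-m_Y(t',c)\big).$$
Suppose that $\delta(f)$ contains some $Y$ for which $\delta(e)$ meets $pa_P(Y)$. As a function of a second $P$-slot, this expression is a constant plus a nontrivial linear combination of exponentials of quadratic polynomials. These polynomials and their pairwise differences are nonconstant. Comparing growth along a generic line shows that the expression is not identically zero. So the model is interaction faithful.

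Now rotate a pair of twins by $45^\circ$. The rotated attributes are again independent Gaussians given the context, with the same parents and children. Two records differ on the rotated pair exactly when they differ on the original pair, so faithfulness is preserved. Neither rotated attribute is a function of a single original attribute. ∎

Part 1 allows arbitrary dependencies within entities and assumes no differentiability. If the signatures in each class of $\mathcal M$ are pairwise incomparable, it identifies every attribute of $\mathcal M$ up to a relabeling of its values.

## 7 LEARNING FROM ONE DATABASE

An analyst usually has one realization of the records. Because Theorem 1 is local, distant witnesses can serve as replicates.

Let $\sigma_n$ be skeletons with $n$ entities and degrees at most $\Delta$. Suppose that a fixed set $\mathcal T$ is a core of each, with at least $\alpha n$ witnesses per profile for some $\alpha>0$. For example, this holds for large $n$ if every entity takes part in exactly $d\ge3$ instances of each of its relationships, each class has $\Theta(n)$ entities, and there are $o(n)$ cycles of length at most $6h+1$.

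Consider record models defined for all profiles that the degree bound allows. Put $\|q-q'\|=\sup|\log(q/q')|$, and let $\|q-q'\|_{\mathcal T}$ restrict the supremum to profiles in $\mathcal T$. Let $\mathcal Q$ be a set of such models that have depth at most $T$, and assume that it is compact under $\|\cdot\|$. Its members may have different encodings and structures.

**Theorem 6** *Under these assumptions, let $\hat q$ maximize the likelihood of one database over $\mathcal Q$. For every $\varepsilon>0$, there are $C,\gamma>0$ such that, for all $n$,*
$$\sup_{q\in\mathcal Q}\mathbb P_q\big(\|\hat q-q\|_{\mathcal T}\ge\varepsilon\big)\le Ce^{-\gamma n}.$$
*If the records are finite and $\mathcal T$ contains every profile of each $\sigma_n$, then for every $q\in\mathcal Q$ the canonical variables can be recovered exactly with probability tending to one.*

**Proof.** By Lemma 1, each record can be generated from independent noise variables attached to the entities within $Th$ hops, using only the skeleton within that distance. Let $r=(T+3)h$, and call the records within $3h$ hops of a witness its *patch*. The distribution of a patch depends only on the isomorphism type of the witness's $r$-hop neighborhood. Patches of witnesses that are pairwise more than $2r$ hops apart are independent.

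Neighborhoods have bounded size and finitely many types. For each $\tau\in\mathcal T$, we can therefore choose a type with at least $\beta n$ witnesses that are this far apart, where $\beta>0$ does not depend on $n$.

Let $A(p,p')=\int\sqrt{pp'}$ denote Hellinger affinity. If $\|q-q'\|_{\mathcal T}\ge\varepsilon$, then by Theorem 1 some chosen type has patch affinity less than one. Each patch affinity is continuous in $(q,q')$, since it can be computed in one fixed skeleton containing that type. The set of such pairs $(q,q')$ is compact, and there are finitely many choices of types. Hence there is a uniform $\eta>0$ such that some chosen type has affinity at most $e^{-\eta}$.

Affinity multiplies over independent patches and does not decrease under marginalization. With $\zeta=\eta\beta$, it follows that $A(\mathbb P_q,\mathbb P_{q'})\le e^{-\zeta n}$.

Cover $\mathcal Q$ by $C$ sets of diameter at most $\zeta$. In each set that contains one, choose a model $q_j$ with $\|q_j-q\|_{\mathcal T}\ge\varepsilon$. If $\|\hat q-q\|_{\mathcal T}\ge\varepsilon$, then the likelihood ratio of some $q_j$ to $q$ is at least $e^{-\zeta n}$. Markov's inequality, applied to the square root of this ratio, bounds each such event by $e^{\zeta n/2}e^{-\zeta n}$. A union bound gives the first statement with $\gamma=\zeta/2$.

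For the second, choose $\varepsilon_n\to0$ slowly enough that the error probability at $\varepsilon_n$ tends to zero uniformly over $\mathcal Q$. Compute Definition 3 from the kernels $\hat q_\tau$ with $\tau\in\mathcal T$, treating probabilities within $\sqrt{\varepsilon_n}$ of each other as equal. With probability tending to one, all estimated probabilities err by $O(\varepsilon_n)$. For fixed $q$, the finitely many nonzero differences between true probabilities are bounded away from zero. For large $n$, every comparison is then correct. ∎

## 8 RELATED WORK

Our results draw on three lines of research. The first is relational causal discovery. Comparing two entities that share a neighbor is the idea behind RBO (Maier et al., 2013a), and Arbour et al. (2016) study causal direction in relational data further. Lee and Honavar (2016) give a complete algorithm under path semantics. Wurm et al. (2026) use symmetries to orient probabilistic logic programs, Guo et al. (2023) use exchangeability across environments, and Ejaz and Bareinboim (2026) study identification in relational structural causal models. In all of these works the variables are specified in advance.

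The second is causal representation learning. The closest result is that of Morioka and Hyvärinen (2024), who identify variables from independent observational samples when known groups are mixed separately. Our entities play the role of their groups. They assume pairwise interactions through one shared potential function, together with rank and asymmetry conditions, and they recover the graph between groups up to scaling and transposition. Theorems 1 and 2 need none of these conditions and determine direction, but they require symmetric mechanisms and a branching skeleton.

Welch et al. (2024) identify layers of variables from observational data under linear mixing and additive Gaussian noise. Hälvä et al. (2021) use dependence across a structured index set to separate mutually independent components. Nonparametric results for causally related variables use interventions or multiple distributions (von Kügelgen et al., 2023; Jiang and Aragam, 2023; Zhang et al., 2024), as does the network-based method of Zhang et al. (2025). Theorem 5 parallels the partial disentanglement and graphical criterion of Lachapelle et al. (2026). Their transition kernel is an observable conditional distribution because the temporal order is known. Our kernel must first be identified by Theorem 1.

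The third supplies several of our tools. The operator $\partial_P$ is a relational form of the causal partition of Chalupka et al. (2015), and $q$ is a form of causal conditioning (Kramer, 1998). Duplicating an argument to obtain a square, as in (2), is a familiar device in the study of exchangeability. The monotone-map step in Theorem 5 follows Brehmer et al. (2022), the finite case of Proposition 1 follows Meek (1995), and the covering argument in Theorem 6 follows Le Cam (1973).

## 9 CONCLUSIONS

RBO showed that relational structure can orient a dependency between given variables. We have shown that the same structure can supply the variables. For acyclic models with positive, continuous, symmetric mechanisms on a branching skeleton, the observational distribution determines the coarsest causal variables and their mechanisms. RVD computes them for finite records. With interaction faithfulness, individual attributes are identified up to an explicit graphical ambiguity.

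Several limitations remain. We do not treat relationship attributes, causes of the skeleton, or unrecorded attributes that affect other entities. Theorem 3 settles which schemas permit identification, but we do not claim that three branches are necessary. Finally, RVD counts tests on exact probabilities, and the constants in Theorem 6 come from compactness. A quantitative form of Lemma 2 would be the natural route to explicit sample sizes.
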